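# Nonparametric Regression for Life History Data When the Time Scale Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel and local linear estimators of a conditional survival function compare individuals at equal values of one chosen time variable, and their theory requires smoothness in the covariates on that time scale. We ask what can be done when the right scale is unknown. The hazard is taken to be a convex combination of $m$ uniformly bounded components, each running on its own unknown smooth clock. A component has two bounded derivatives in $p$ time-independent covariates at a fixed reading of its clock, and is merely measurable in the reading. The data may be left truncated and right censored, with an at-risk density that is Lipschitz and bounded away from zero near an interior covariate value.

In this model the local linear estimator can be as slow as $n^{-1/(p+2)}$. We show that for $p\le 2$ an explicit linear estimator attains the known-clock minimax rate $n^{-2/(p+4)}$ for a survival probability, whatever the value of $m$, without estimating any clock. For $p\ge3$ that rate is attained by a nonlinear estimator when $m=o(\log n)$, while for $m\ge n^{p/(p+1)}$ the minimax rate is $n^{-1/(p+1)}$. When $p=1$ or $m=o(\log n)$, undersmoothed estimators of the cumulative hazard converge weakly to Gaussian martingales.

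*Keywords and phrases:* counting process; cumulative hazard; local linear fitting; minimax rate; multiple time scales; ridge function.

## 1 Introduction and Summary

Let $\alpha(t,z)$ be the hazard at time $t$ of an individual with covariate $z\in[0,1]^p$, and put $A(t,z)=\int_0^t\alpha(s,z)ds$ and $S(t\mid z)=e^{-A(t,z)}$. Li and Doss (1993) estimate $A(t,z_0)$ by regressing, at each instant, the death indicators of those at risk on their covariates near $z_0$, and adding up the fitted values. They need no smoothness in $t$. They do need $\alpha(t,\cdot)$ to be smooth for each fixed $t$.

In their application, $t$ is time since the diagnosis of diabetes and $z$ is age at diagnosis. They point out that the survival curve on the age scale is just a translate of the curve on the duration scale. The target is thus the same on both scales, but the smoothness assumption and the estimator are not. A hazard that jumps at a fixed age is smooth in $z$ on the age scale and discontinuous in $z$ on the duration scale. If it also jumps at a fixed duration, neither scale will do. This suggests a question: *how well can the survival function be estimated without knowing the time scale on which the hazard is smooth?*

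Let $\phi(t,z)$ be the reading of a clock at study time $t$ for an individual with covariate $z$, and let $a(u,z)$ be the hazard per unit of that clock at reading $u$. We consider

$$\alpha(t,z)=\sum_{j=1}^m c_j\,a_j\big(\phi_j(t,z),z\big)\,\partial_t\phi_j(t,z),\qquad c_j\ge0,\quad\sum_j c_j=1. \tag{1.1}$$

Everything on the right is unknown. The clocks are smooth, and each $a_j(u,z)$ is twice differentiable in $z$ but only bounded and measurable in $u$. The case $m=1$, $\phi_1(t,z)=t$ is that of Li and Doss. Model (1.1) also covers sums of rough duration, age and calendar effects, accelerated failure time models with an arbitrary bounded baseline hazard, and change points that depend smoothly on $z$.

Under (1.1), $S(t\mid\cdot)$ is in general only Lipschitz, which suggests the rate $n^{-1/(p+2)}$. The local linear estimator can indeed be that slow. The minimax rates are faster. Under the conditions of Section 3.1 they are as follows, with no logarithmic factors.

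| | $m=o(\log n)$ | $m\ge n^{p/(p+1)}$ |
|---|---|---|
| $p=1$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $p=2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $p\ge3$ | $n^{-2/(p+4)}$ | $n^{-1/(p+1)}$ |

The first column is also the rate when the study time is known to be the right clock.

The reason is informally this. Using the wrong clock moves hazard from one instant to a nearby one, and integration over $[0,t]$ cancels the error except at the two ends. We therefore use a covariate window that is wide in the middle of $[0,t]$ and narrows to a width $\rho$ at each end. The ends contribute a bias of order $\rho$ and, for $p\ge2$, a standard deviation of order $(n\rho^{p-1})^{-1/2}$. These balance at $n^{-1/(p+1)}$, which exceeds $n^{-2/(p+4)}$ exactly when $p\ge3$. When there are few clocks, the end effects can instead be estimated and subtracted.

Local estimators of $A$ go back to Beran (1981). They and related hazard estimators have been studied by Dabrowska (1987), McKeague and Utikal (1990), Nielsen and Linton (1995), Chen (2019), and Aurouet and Patilea (2025), among others. This theory imposes regularity in $z$ at fixed $t$. The choice of a time scale is discussed by Oakes (1995), Korn, Graubard and Midthune (1997), and Duchesne and Lawless (2000).

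The work closest to (1.1) is that of Scheike (2001) and Hiabu, Nielsen and Scheike (2021). They consider two *known* clocks with *linear* covariate effects on each, a model in which root-$n$ estimation is possible. Unknown directions of smoothness have been studied in white noise by Goldenshluger and Lepski (2008) and by Lepski and Serdyukova (2011). The latter show that an unknown single index costs a logarithmic factor in pointwise estimation. We know of no earlier minimax result for (1.1).

Section 2 defines the model and two estimators, and Section 3 states their properties. Section 4 gives the lower bounds. Section 5 examines the local linear estimator in the simplest example, and Section 6 contains the proofs.

## 2 The Model and the Estimators

### 2.1 Counting Processes and Clocks

We observe i.i.d. vectors $(T_i,X_i,\Delta_i,Z_i)$, $i=1,\dots,n$. Here $T_i$ is the entry time, negative for an individual followed from the start, $X_i>\max(T_i,0)$ is the exit time, $\Delta_i$ indicates death, and $Z_i\in[0,1]^p$. Put

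$$Y_i(s)=I(T_i<s\le X_i),\qquad N_i(s)=I(X_i\le s,\ \Delta_i=1),\qquad s\in[0,1].$$

We assume that $(N_1,\dots,N_n)$ is a multivariate counting process with intensities $Y_i(s)\alpha(s,Z_i)$, in a filtration for which the $Z_i$ are known at time 0 and the $Y_i$ are predictable. Let $M_i=N_i-\int_0^\cdot Y_i(s)\alpha(s,Z_i)ds$ be the associated orthogonal martingales; see Andersen et al. (1993).

Fix $L\ge2$. A *clock* is a $C^2$ function $\phi$ on $[0,1]\times[0,1]^p$ with $\partial_t\phi\ge1/L$ whose partial derivatives of orders one and two are bounded by $L$. A *component* is a Borel function $a:\mathbb R\times[0,1]^p\to[0,L]$ such that each $a(u,\cdot)$ is $C^2$, with partial derivatives of orders one and two bounded by $L$. Let $\mathcal H_m$ be the set of hazards (1.1) formed from such clocks and components, and let $\mathcal H_\infty=\bigcup_m\mathcal H_m$.

Throughout, $|\cdot|$ is the maximum norm, cubes have sides parallel to the axes, and $0/0=0$. We fix a cube $\mathcal N\subset[0,1]^p$ centered at $z_0$. We write $h_*=n^{-1/(p+4)}$ and, for a cube $Q$, $Y_Q(s)=\sum_{Z_i\in Q}Y_i(s)$.

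### 2.2 A Linear Estimator with a Tapered Window

Let $K$ be a bounded kernel supported on $[-1,1]^p$ such that $\int KP=P(0)$ for all polynomials $P$ of degree at most three. Let $\psi$ be a nondecreasing $C^\infty$ function equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $t\in[0,1]$ and $\ell>0$ put

$$\xi_{t,\ell}(s)=\psi(s/\ell)\,\psi\big((t-s)/\ell\big). \tag{2.1}$$

Let $\rho=n^{-1/(p+1)}$, choose an integer $J\ge1$, and set

$$b_k=4^k\rho,\qquad \ell_k=8^k\rho,\qquad K_k(z)=b_k^{-p}K\big((z-z_0)/b_k\big),\qquad 0\le k\le J.$$

The main bandwidth is $h=b_J$. The functions

$$\chi_0=I_{[0,t]}-\xi_{t,\ell_1},\qquad \chi_k=\xi_{t,\ell_k}-\xi_{t,\ell_{k+1}}\quad(0<k<J),\qquad \chi_J=\xi_{t,\ell_J}$$

are nonnegative and sum to $I_{[0,t]}$. Define the window $w_t(s,z)=\sum_{k=0}^J\chi_k(s)K_k(z)$. At distance $d\ge\rho$ from the nearer end of $[0,t]$, its width is of order $\min(h,\rho^{1/3}d^{2/3})$.

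Partition $\mathbb R^p$ into half-open cubes $Q$ of side $\delta$, where $n\delta^p=\log^2n$. The estimator is

$$\tilde A(t)=\sum_Q\int_0^t\Big(\int_Qw_t(s,z)dz\Big)\frac{\sum_{Z_i\in Q}dN_i(s)}{Y_Q(s)}. \tag{2.2}$$

This is a linear combination of binned Nelson–Aalen increments, as in McKeague and Utikal (1990), with weights integrated over the bins as in Gasser and Müller (1979). The small bins keep an uneven risk set from distorting the window. The estimator uses neither $m$ nor $L$.

### 2.3 A Local Polynomial Estimator with an Offset

Let $\Psi(v)$ be the vector of monomials of degree at most $q$ in $v\in\mathbb R^p$, starting with 1, multiplied by $I(|v|\le1)$. For a bandwidth $h$ put $\Psi_i=\Psi((Z_i-z_0)/h)$ and

$$\Gamma(s)=\frac1{nh^p}\sum_iY_i(s)\Psi_i\Psi_i^\top,\qquad l_i(s)=\frac{Y_i(s)}{nh^p}\,e_1^\top\Gamma(s)^{-1}\Psi_i, \tag{2.3}$$

with $l_i(s)=0$ if $\Gamma(s)$ is singular. For $q=1$, $A_n(t)=\sum_i\int_0^tl_i\,dN_i$ is the estimator of Li and Doss with the uniform kernel on a cube.

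We shall apply these weights to the residuals from a preliminary fit. Let $\eta=(\log n/n)^{1/(p+3)}$. Let $\mathcal B$ be the family of slanted boxes

$$B=\{(s,z):z\in Q,\ s_1<s-\theta\cdot z\le s_2\}\subset[0,1]\times\mathcal N,$$

where $Q$ is a closed cube of side $\eta$, $|\theta|\le L^2$ and $0<s_2-s_1\le\eta$. With $s_B$ the infimum of the time coordinate on $B$, define

$$\hat\mu(B)=\frac{\#\{i:\Delta_i=1,\ (X_i,Z_i)\in B\}}{Y_Q(s_B)},\qquad \mu_\beta(B)=\eta^{-p}\iint_B\beta(s,z)\,ds\,dz.$$

Let $\hat\alpha$ minimize $\sup_B|\hat\mu(B)-\mu_\beta(B)|$ over $\beta\in\mathcal H_m$, to within $\eta^2$. For measurability, restrict $B$ and $\beta$ to countable $L^1$-dense subfamilies and take the first $\beta$ that qualifies. With $q=p+4$, the estimator is

$$\check A(t)=\int_0^t\hat\alpha(s,z_0)ds+\sum_i\int_0^tl_i(s)\big\{dN_i(s)-\hat\alpha(s,Z_i)ds\big\}. \tag{2.4}$$

The survival function is estimated by $\tilde S=\exp\{-\max(\tilde A,0)\}$ or $\check S=\exp\{-\max(\check A,0)\}$.

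## 3 Risk Bounds and Weak Convergence

### 3.1 Notation and Assumptions

Define the at-risk density $y$ by $P(Y_1(s)=1,Z_1\in dz)=y(s,z)dz$. For a constant $\kappa$ we use the following conditions.

(D1) $Z_1$ has a density bounded by $\kappa$, and $y\ge1/\kappa$ on $[0,1]\times\mathcal N$.

(D2) $y$ is Lipschitz with constant $\kappa$ on $[0,1]\times\mathcal N$.

The letter $C$ denotes constants that depend only on $p,L,\kappa,\mathcal N,K$ and $\psi$. For a kernel $K$, let $W_K$ be a continuous centered Gaussian martingale with

$$\operatorname{Var}W_K(t)=\int K^2\ \int_0^t\frac{\alpha(s,z_0)}{y(s,z_0)}ds. \tag{3.1}$$

Put $\Gamma_0=\int\Psi\Psi^\top$, and let $K^*=e_1^\top\Gamma_0^{-1}\Psi$ be the equivalent kernel of (2.3). Weak convergence statements refer to a fixed distribution of the observations.

### 3.2 Main Theorems

**Theorem 1** *Let $\alpha\in\mathcal H_\infty$ and assume (D1).*

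*(1) Let $J$ be the largest integer with $4^J\rho\le h_*$. Then for large $n$, uniformly over all such distributions,*

$$\sup_{t\in[0,1]}\Big\{E\big(\tilde S(t)-S(t\mid z_0)\big)^2\Big\}^{1/2}\le C\big(n^{-2/(p+4)}+n^{-1/(p+1)}\big).$$

*(2) Let $p=1$, assume also (D2), and choose $J$ so that $nh^5\to0$. Then $\sqrt{nh}\,\big(\tilde A-A(\cdot,z_0)\big)\xrightarrow{d}W_K$ in $D[0,1]$.*

**Theorem 2** *Let $p\ge1$, $m=m_n=o(\log n)$ and $\alpha\in\mathcal H_m$. Assume (D1) and (D2).*

*(1) If $h=h_*$, then for large $n$, uniformly over all such distributions,*

$$\Big\{E\sup_{t\in[0,1]}\big(\check S(t)-S(t\mid z_0)\big)^2\Big\}^{1/2}\le Cn^{-2/(p+4)}.$$

*(2) If $nh^{p+4}\to0$ and $nh^p/\log n\to\infty$, then $\sqrt{nh^p}\,\big(\check A-A(\cdot,z_0)\big)\xrightarrow{d}W_{K^*}$ in $D[0,1]$.*

The variance (3.1) is the one found by Li and Doss for kernel weights, with our higher order kernels in place of theirs. The unknown clocks add no term to it. If $m_n$ tends slowly to infinity, Theorem 2 covers every fixed member of $\mathcal H_\infty$, so the number of clocks need not be known.

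## 4 Minimax Rates

### 4.1 Lower Bounds

Call the design *complete* if $Z_1$ is uniform, there is no truncation, and censoring occurs only at time 1. Then $y=e^{-A}$, and by Lemma 6.1 below, (D1) and (D2) hold throughout $\mathcal H_\infty$ once $\kappa$ exceeds a constant depending on $L$ and $p$. Fix such a $\kappa$ and fix $t\in(0,1]$. Let

$$\mathcal R_n(m)=\inf_{\hat S}\ \sup\ \Big\{E\big(\hat S-S(t\mid z_0)\big)^2\Big\}^{1/2},$$

where the supremum is over distributions with $\alpha\in\mathcal H_m$ that satisfy (D1) and (D2).

**Theorem 3** *There is a $c>0$ such that the following hold for large $n$, even if the design is known to be complete.*

*(1) $\mathcal R_n(1)\ge cn^{-2/(p+4)}$, even if the clock is known to be $\phi(s,z)=s$.*

*(2) $\mathcal R_n(m)\ge cn^{-1/(p+1)}$ for $m\ge n^{p/(p+1)}$, even if all clocks have the form $s+\theta\cdot z$.*

Since $\mathcal R_n(m)$ is nondecreasing in $m$, Theorems 1–3 give the table of Section 1.

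**Corollary** *If $p\le2$, then $\mathcal R_n(m)\asymp n^{-2/(p+4)}$ uniformly in $1\le m\le\infty$. If $p\ge3$, then $\mathcal R_n(m)\asymp n^{-2/(p+4)}$ for $m=o(\log n)$, and $\mathcal R_n(m)\asymp n^{-1/(p+1)}$ for $n^{p/(p+1)}\le m\le\infty$.*

### 4.2 Remarks on the Rates

For $p\ge3$ we have not determined the rate when $m$ lies between the two ranges of the Corollary. The estimator (2.2) is easy to compute. The estimator (2.4) serves to identify the rate: it uses $L$ and polynomials of high degree, and we offer no efficient algorithm for $\hat\alpha$. Finally, the components in (1.1) are added, as for competing causes of death. Products of rough factors on different clocks are not treated.

## 5 Illustration: A Change of Risk at a Fixed Age

Let $z_1$ be age at diagnosis and fix $t\in(0,1]$. Suppose that the hazard doubles at age $t+z_{01}$:

$$\alpha(s,z)=1+I(s+z_1>t+z_{01}). \tag{5.1}$$

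This hazard belongs to $\mathcal H_1$, with clock $s+z_1$.

**Proposition 1** *Assume (5.1), (D1) and (D2), and let $h\to0$ with $nh^p/\log n\to\infty$. The local linear estimator of Section 2.3 satisfies*

$$A_n(t)-A(t,z_0)=\big(\tfrac14+o_p(1)\big)h+(nh^p)^{-1/2}\zeta_n,$$

*where $\zeta_n$ has a nondegenerate centered normal limit. Hence no such bandwidth makes the error $o_p(n^{-1/(p+2)})$.*

With age as the only covariate, the usual bandwidth $n^{-1/5}$ gives an error of order $n^{-1/5}$, and the best bandwidth gives $n^{-1/3}$. The tapered estimator attains $n^{-2/5}$ without being told that age matters.

## 6 Proofs of the Theorems

We translate the covariates so that $z_0=0$, and take $n$ large. For $f$ on $[0,1]$, let $V(f)$ be the sum of $\sup|f|$ and the total variation of $f$. Then $V(fg)\le V(f)V(g)$. For a right-continuous $G$ of bounded variation, with $f$ or $G$ continuous on $[s_1,s_2]$, integration by parts gives

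$$\Big|\int_{s_1}^{s_2}f\,dG\Big|\le V(f)\sup_{s\in[s_1,s_2]}|G(s)-G(s_1)|. \tag{6.1}$$

Let $\Omega_n$ be the event of Lemma A.1 for the observations $(T_i,X_i,\Delta_i,Z_i)$ and the class of intersections of at most $2p+3$ open or closed half-spaces. It has probability at least $1-n^{-2}$. It controls simultaneously the number of individuals in any cube, all the counts $Y_Q(s)$, and the number of deaths in any slanted box. Since $|\tilde S-S|\le\min(1,|\tilde A-A|)$, and likewise for $\check S$, it suffices to prove the upper bounds on $\Omega_n$.

The first lemma shows that a smooth cutoff in time restores smoothness in the covariate.

**Lemma 6.1** *Let $\alpha\in\mathcal H_\infty$.*

*(1) We have $0\le\alpha\le L^2$, and for all $t,z,z^*$ and $f$,*

$$\Big|\int_0^tf(s)\{\alpha(s,z)-\alpha(s,z^*)\}ds\Big|\le CV(f)|z-z^*|.$$

*(2) Let $r\ge2$ be an integer, $0<b\le\ell\le1/2$ and $[-b,b]^p\subset\mathcal N$. Let $\chi\in C^r(\mathbb R)$ vanish outside $[\ell,1-\ell]$ and satisfy $|\chi^{(j)}|\le C_0\ell^{-j}$ for $0\le j\le r$. Suppose $\chi'$ vanishes outside four intervals of length at most $C_0\ell$. Then there is a polynomial $P$ of degree less than $r$, with $P(0)=\int\chi(s)\alpha(s,0)ds$, such that*

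$$\sup_{|z|\le b}\Big|\int\chi(s)\alpha(s,z)ds-P(z)\Big|\le C\big(b^2+b^r\ell^{1-r}\big).$$

*Here $C$ also depends on $r$ and $C_0$.*

**Proof** By convexity we may assume there is one clock. Then

$$\int_{s_1}^{s_2}\alpha(s,z)ds=\int_{\phi(s_1,z)}^{\phi(s_2,z)}a(u,z)du. \tag{6.2}$$

So $A(s,\cdot)$ is Lipschitz uniformly in $s$, and Part (1) follows from (6.1).

If $b\ge\ell/(2pL^2)$, Part (2) follows from Part (1) with $P$ constant, because $V(\chi)\le C$. Suppose then that $b<\ell/(2pL^2)$. For $|z|\le b$, the interval $\mathcal U=[\phi(\ell/2,0),\phi(1-\ell/2,0)]$ contains $[\phi(\ell,z),\phi(1-\ell,z)]$ and lies inside the range of $\phi(\cdot,z)$. Let $\tau(\cdot,z)$ be the inverse of $\phi(\cdot,z)$ on $\mathcal U$. By the implicit function theorem $\tau$ has bounded derivatives of orders one and two. Moreover,

$$\int\chi(s)\alpha(s,z)ds=\int_{\mathcal U}\chi(\tau(u,z))\,a(u,z)\,du.$$

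Write $\sigma=\tau(u,0)$ and $\vartheta=\nabla_z\tau(u,0)$, so that $\tau(u,z)=\sigma+\vartheta\cdot z+O(b^2)$. Let $\mathcal U_1$ be the set of $u$ for which $\sigma$ is within $Cb$ of the support of $\chi'$. It has measure $O(\ell)$. Outside $\mathcal U_1$, $\chi$ is constant on a neighborhood of $\sigma$ containing $\tau(u,z)$. Hence

$$\chi(\tau(u,z))=\sum_{j<r}\chi^{(j)}(\sigma)\frac{(\vartheta\cdot z)^j}{j!}+O\Big(\frac{b^2}{\ell}+\frac{b^r}{\ell^r}\Big)I(u\in\mathcal U_1).$$

Multiply by $a(u,z)=a(u,0)+\nabla_za(u,0)\cdot z+O(b^2)$. In the product, the term of degree $r$ is $O(b^r/\ell^{r-1})I(u\in\mathcal U_1)$ and can be absorbed in the remainder. Integration over $u$ gives the result. ∎

**Proof of Theorem 1** In both parts $h\le h_*$, so $J=O(\log n)$ and $\ell_J=(h^3/\rho)^{1/2}\to0$. Only bins meeting $[-h,h]^p$ enter (2.2). On $\Omega_n$, (D1) shows that each of them contains $n_Q\le2\kappa n\delta^p$ individuals and has $Y_Q(s)\ge n\delta^p/(2\kappa)$ for all $s$.

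For $Z_i\in Q$ put $\pi_i=Y_i/Y_Q$. Each $Y_i$ has at most two jumps, so $Y_Q$ has total variation at most $2n_Q$ and $V(1/Y_Q)\le C/(n\delta^p)$. Therefore

$$\sum_{Z_i\in Q}\pi_i=1,\qquad\sum_{Z_i\in Q}V(\pi_i)\le C. \tag{6.3}$$

Define the martingales

$$M^{(k)}(t)=\sum_Q\Big(\int_QK_k\Big)\int_0^t\frac{I\{Y_Q(s)\ge n\delta^p/(2\kappa)\}}{Y_Q(s)}\sum_{Z_i\in Q}dM_i(s).$$

By the Schwarz inequality, $\sum_Q(\int_QK_k)^2\le C\delta^p/b_k^p$. Thus, on the whole sample space,

$$\frac{d\langle M^{(k)}\rangle}{ds}\le\frac C{nb_k^p},\qquad|M^{(k)}(s)-M^{(k)}(s-)|\le\frac C{nb_k^p}. \tag{6.4}$$

On $\Omega_n$ we have

$$\tilde A(t)-A(t,0)=B_1+B_2+\sum_{k=0}^J\int\chi_k\,dM^{(k)}, \tag{6.5}$$

where

$$\begin{aligned}B_1&=\sum_k\int K_k(z)\int\chi_k(s)\{\alpha(s,z)-\alpha(s,0)\}ds\,dz,\\ B_2&=\sum_Q\int_Q\sum_{Z_i\in Q}\int w_t(s,z)\pi_i(s)\{\alpha(s,Z_i)-\alpha(s,z)\}ds\,dz.\end{aligned}$$

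The term $k=0$ of $B_1$ is $O(\rho)$ by Lemma 6.1(1). For $k\ge1$ we use Lemma 6.1(2) with $r=4$, $b=b_k$ and $\ell=\ell_k$. Since $K$ reproduces cubics, the $k$th term is $O(b_k^2+b_k^4/\ell_k^3)=O(b_k^2+2^{-k}\rho)$. Hence $|B_1|\le C(h^2+\rho)$.

By Lemma 6.1(1), (6.3) and $V(\chi_k)\le C$,

$$|B_2|\le C\delta\int V(w_t(\cdot,z))dz\le C\delta(J+1)=o(\rho).$$

Both bounds are uniform in $t$.

For $k<J$, $\chi_k$ vanishes outside two intervals of length $16\ell_k$. By (6.4), the last term of (6.5) has root mean square at most

$$C(nh^p)^{-1/2}+C\sum_{k<J}\Big(\frac{\ell_k}{nb_k^p}\Big)^{1/2}=C(nh^p)^{-1/2}+C\rho\sum_{k<J}\Big(\frac8{4^p}\Big)^{k/2}.$$

For $p\ge2$ the second term is $O(\rho)$. For $p=1$ it is $O\{(\ell_J/nh)^{1/2}\}$, which is of smaller order than the first. This proves Part (1).

We turn to Part (2), where $\rho=n^{-1/2}$. First, $\sqrt{nh}\,(h^2+\rho)\to0$, so $B_1$ and $B_2$ are negligible. The last term of (6.5) equals

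$$M^{(J)}(t)+\sum_{k<J}\int\chi_k\,d\big(M^{(k)}-M^{(J)}\big).$$

By (6.1), the $k$th summand is at most $C\omega_k$ in absolute value for every $t$, where $\omega_k$ is the largest oscillation of $M^{(k)}-M^{(J)}$ over an interval of length $32\ell_k$. Cover $[0,1]$ by at most $n$ intervals of length $\ell_k$, and apply Lemma A.2 and (6.4) on each. With probability tending to one, for all $k<J$,

$$\omega_k\le C\Big(\frac{\ell_k\log n}{nb_k}\Big)^{1/2}+C\frac{\log n}{nb_k}.$$

Then $\sqrt{nh}\sum_{k<J}\omega_k\le C(\sqrt{\ell_J\log n}+\sqrt h\log n)$. This tends to zero, since $h\le n^{-1/5}$ and $\ell_J\le n^{-1/20}$.

It remains to treat $M^{(J)}$. On $\Omega_n$, (D2) gives $Y_Q(s)=n\delta\,y(s,0)(1+o(1))$ uniformly in $s$ and $Q$. Thus

$$nh\langle M^{(J)}\rangle(t)=(1+o(1))\frac h\delta\sum_Q\Big(\int_QK_J\Big)^2\sum_{Z_i\in Q}\int_0^t\frac{\pi_i(s)\alpha(s,Z_i)}{y(s,0)}ds.$$

The inner sum is $\int_0^t\alpha(s,0)/y(s,0)\,ds+O(h)$, by Lemma 6.1(1) and (6.3). Since $\delta/h\to0$, the bin averages of $K$ converge to $K$ in $L^2$, so $(h/\delta)\sum_Q(\int_QK_J)^2\to\int K^2$. The jumps of $\sqrt{nh}\,M^{(J)}$ are at most $C(nh)^{-1/2}\to0$. Lemma A.3 completes the proof. ∎

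For Theorem 2 we need two more lemmas. The first says that a difference of two hazards with few clocks is small on every short time segment if it is small on all slanted boxes. Its proof adapts the classical device of removing ridge functions one at a time by differencing; see Diaconis and Shahshahani (1984).

**Lemma 6.2** *Let $m=o(\log n)$, and let $g$ be a difference of two members of $\mathcal H_m$. For large $n$, all $|z^*|\le h_*$, and all $0\le s_1<s_2\le1$ with $s_2-s_1\le\eta$,*

$$\Big|\int_{s_1}^{s_2}g(s,z^*)ds\Big|\le4^m\Big(\sup_{B\in\mathcal B}|\mu_g(B)|+Cm\eta^2\Big).$$

**Proof** Write $g=\sum_{j=1}^{2m}c_j\alpha_j$, where $\sum|c_j|\le2$ and $\alpha_j\in\mathcal H_1$ has clock $\phi_j$. For $x=(\sigma,z)$ put

$$F_j(x)=\int_{s_1+\sigma}^{s_2+\sigma}\alpha_j(s,z^*+z)ds,\qquad F=\sum_jc_jF_j.$$

Let $\theta_j=-\nabla_z\phi_j/\partial_t\phi_j$, evaluated at $(s_1,z^*)$. Then $|\theta_j|\le L^2$.

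Choose a cube $Q_j$ of side $\eta$, with a vertex at 0, on which $\theta_j\cdot v\ge0$ if $s_1\le1/2$, and $\theta_j\cdot v\le0$ otherwise. Let the $v_j$ be independent and uniform on the $Q_j$. Put $x_j=(\theta_j\cdot v_j,v_j)$ and, for $H\subset\{1,\dots,2m\}$, $x_H=\sum_{j\in H}x_j$. By the choice of signs and because $m\eta\to0$, all the shifted segments lie in $[0,1]\times\mathcal N$.

The derivative of $\phi_j$ in the direction $x_j$ vanishes at $(s_1,z^*)$. So within distance $Cm\eta$ of that point, translation by $x_j$ changes $\phi_j$ by $O(m\eta^2)$. In (6.2) such a translation therefore moves the limits by $O(m\eta^2)$, and changes the integrand by $O(\eta)$ on an interval of length $O(\eta)$. Consequently

$$|F_j(x_H+x_j)-F_j(x_H)|\le Cm\eta^2\qquad(j\notin H).$$

Pairing $H$ with $H\cup\{j\}$ for each $F_j$ separately, we obtain

$$\Big|\sum_H(-1)^{\#H}F(x_H)\Big|\le C4^mm\eta^2. \tag{6.6}$$

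If $H\ne\emptyset$, pick $j\in H$. The conditional expectation of $F(x_H)$ given all the variables other than $v_j$ is $\mu_g(B)$ for a box $B\in\mathcal B$ with slope $\theta_j$. So $|EF(x_H)|\le\sup_B|\mu_g(B)|$. Taking expectations in (6.6) bounds the remaining term $F(0)$ as claimed. ∎

**Lemma 6.3** *Let $\alpha\in\mathcal H_\infty$, assume (D1) and (D2), and let $q\le p+4$, $h\to0$ and $nh^p/\log n\to\infty$. On $\Omega_n$, for large $n$, the following hold.*

*(1) $\sum_il_i(s)P(Z_i)=P(0)$ for all $s$ and all polynomials $P$ of degree at most $q$, and $\sum_iV(l_i)\le C$.*

*(2) $\sum_il_i(s)f(Z_i/h)\to\int K^*f$ uniformly in $s$, for each Riemann integrable $f$ on $[-1,1]^p$.*

*(3) $\sum_i\int_0^\cdot l_i\,dM_i$ coincides with a martingale $\mathcal M_n$ such that $E\sup_t\mathcal M_n^2(t)\le C/(nh^p)$ and $\sqrt{nh^p}\,\mathcal M_n\xrightarrow{d}W_{K^*}$.*

**Proof** On $\Omega_n$ we have

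$$\sup_s\Big|\frac1{nh^p}\sum_{|Z_i|\le h}Y_i(s)f(Z_i/h)-y(s,0)\int f\Big|\to0$$

when $f$ is the indicator of a subcube of $[-1,1]^p$. Bracketing by step functions extends this to Riemann integrable $f$. The convergence is uniform over the distributions considered. In particular $\Gamma(s)-y(s,0)\Gamma_0\to0$ uniformly in $s$, which gives Part (2) and shows that the least eigenvalue of $\Gamma(s)$ exceeds a constant $c>0$.

Polynomial reproduction now follows from (2.3). At most $Cnh^p$ individuals have $\Psi_i\ne0$, so the entries of $\Gamma$, and hence those of $\Gamma^{-1}$, have variation at most $C$. Thus $V(l_i)\le C/(nh^p)$, and Part (1) follows.

Define $\mathcal M_n$ by multiplying $l_i(s)$ by the predictable indicator that the least eigenvalue of $\Gamma(s)$ exceeds $c$. Its jumps are at most $C/(nh^p)$. The identity $nh^p\sum_il_i^2=e_1^\top\Gamma^{-1}e_1$ and Doob's inequality give the moment bound. On $\Omega_n$ we have $nh^p\sum_iV(l_i^2)\le C$, so Lemma 6.1(1) yields

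$$nh^p\langle\mathcal M_n\rangle(t)=\int_0^te_1^\top\Gamma(s)^{-1}e_1\,\alpha(s,0)ds+O(h).$$

Since $e_1^\top\Gamma_0^{-1}e_1=\int(K^*)^2$, this converges to $\operatorname{Var}W_{K^*}(t)$, and Lemma A.3 applies. ∎

**Proof of Theorem 2** We work on $\Omega_n$ and put $g=\alpha-\hat\alpha$.

We first show that $g$ is small on slanted boxes. A box $B\in\mathcal B$ has diameter $O(\eta)$ and volume at most $\eta^{p+1}$. Let $y_B$ be the value of $y$ at a point of $B$. The expected number of deaths in $B$ is $n\iint_B\alpha y$. Using (D2), Lemma A.1 and $\log n/n=\eta^{p+3}$, we find that the numerator and denominator of $\hat\mu(B)$ are

$$n\eta^p\{y_B\,\mu_\alpha(B)+O(\eta^2)\}\qquad\text{and}\qquad n\eta^p\{y_B+O(\eta)\}.$$

As $\mu_\alpha(B)=O(\eta)$, it follows that $\sup_B|\hat\mu(B)-\mu_\alpha(B)|\le C\eta^2$. The definition of $\hat\alpha$ then gives $|\mu_g(B)|\le C\eta^2$ on a dense subfamily of $\mathcal B$, and by continuity on all of $\mathcal B$.

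Next let $\ell=h_*^{(p+3)/(p+4)}$. Split an interval $[s_1,s_2]$ of length at most $4\ell$ into $O(\ell/\eta)$ pieces and apply Lemma 6.2. For $|z|\le h_*$ this gives

$$\Big|\int_{s_1}^{s_2}g(s,z)ds\Big|\le C4^mm\,\eta\ell=n^{o(1)}\,h_*^{\frac{p+4}{p+3}+\frac{p+3}{p+4}}=o(h_*^2), \tag{6.7}$$

since the exponent exceeds 2.

Now write, for any $t\in[0,1]$,

$$G(t,z)=\int_0^tg(s,z)ds=\int\xi_{t,\ell}(s)g(s,z)ds+\int_0^t\{1-\xi_{t,\ell}(s)\}g(s,z)ds.$$

The last integrand vanishes except within $2\ell$ of 0 or $t$, so that integral is $o(h_*^2)$ by (6.1) and (6.7). To the first integral we apply Lemma 6.1(2), for both $\alpha$ and $\hat\alpha$, with $b=h_*$ and $r=p+5$. Here $b^r\ell^{1-r}=h_*^2$. We conclude that

$$G(t,z)=P_t(z)+\epsilon(t,z),\qquad\sup_{t\in[0,1],\ |z|\le h_*}|\epsilon(t,z)|\le Ch_*^2, \tag{6.8}$$

where each $P_t$ is a polynomial of degree at most $p+4$.

Finally, $h\le h_*$ in both parts of the theorem. By (2.4) and Lemma 6.3,

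$$\check A(t)-A(t,0)=\mathcal M_n(t)+\sum_i\int_0^tl_i(s)\{G(ds,Z_i)-G(ds,0)\}.$$

The $l_i$ are step functions. On an interval where they are all constant, the increments of $P_s$ contribute nothing, by Lemma 6.3(1). Summation by parts bounds the contribution of $\epsilon$ by $C\sup|\epsilon|\sum_iV(l_i)$. This argument is pathwise, so $\hat\alpha$ need not be predictable. By (6.8),

$$\sup_t|\check A(t)-A(t,0)-\mathcal M_n(t)|\le Ch_*^2.$$

Both parts now follow from Lemma 6.3(3), because $\sqrt{nh^p}\,h_*^2=(h/h_*)^{p/2}$. ∎

**Proof of Theorem 3** In the complete design we compare the hazards $1$ and $1+g$, where $|g|\le1/2$. The Kullback–Leibler divergence between the two samples is

$$nE_0\int_0^1Y_1(s)\{g-\log(1+g)\}(s,Z_1)ds\le n\iint g^2,$$

where $E_0$ refers to the hazard 1. If this is bounded, Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) shows that the minimax risk is at least a constant times the difference of the survival probabilities. That difference is at least $e^{-3/2}|\int_0^tg(s,0)ds|$.

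Part (1) is the argument of Stone (1980). Take $g(s,z)=h_*^2\Phi(z/h_*)$, where $\Phi$ is smooth and compactly supported, with $\Phi(0)\ne0$ and small $C^2$ norm. Then $1+g\in\mathcal H_1$ with clock $s$, $n\iint g^2=O(1)$, and $\int_0^tg(s,0)ds=t\,\Phi(0)h_*^2$.

For Part (2) we build a perturbation concentrated near $(t,0)$ out of plane waves (cf. John 1955), selecting finitely many of them at random as in Barron (1993). Let $\Phi$ now be a smooth function on $\mathbb R$ supported on $[-1,1]$, such that $\Phi^{(p-1)}(0)\ne0$ and $f=\Phi^{(p)}$ satisfies $|f|\le1/2$. Put

$$g(s,z)=\frac1m\sum_{j=1}^mf\Big(\frac{s-t+\theta_j\cdot z}{\rho}\Big),\qquad\theta_j\in[-1,1]^p.$$

Then $1+g\in\mathcal H_m$. For $\rho<t$ we have $\int_0^tg(s,0)ds=\rho\,\Phi^{(p-1)}(0)$, whatever the $\theta_j$.

Let the $\theta_j$ be independent and uniform, and put $\bar f(s,z)=Ef(s+\theta_1\cdot z)$. The Fourier transform of $\bar f$ in $s$ is $\hat f(\omega)\prod_{l=1}^p\sin(\omega z_l)/(\omega z_l)$. By Plancherel's theorem,

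$$\iint_{\mathbb R^{1+p}}\bar f^2=\frac1{2\pi}\int|\hat f(\omega)|^2\Big(\frac\pi{|\omega|}\Big)^pd\omega.$$

This is finite because $|\hat f(\omega)|=|\omega|^p|\hat\Phi(\omega)|$. Separating the squared mean from the variance, we get

$$E\iint g^2\le\rho^{p+1}\iint\bar f^2+\frac\rho m\int f^2.$$

The right side is $O(1/n)$ when $m\ge\rho^{-p}=n^{p/(p+1)}$. Some fixed choice of the $\theta_j$ therefore has $n\iint g^2=O(1)$, which proves Part (2). ∎

**Proof of Proposition 1** Here $q=1$, so $K^*=2^{-p}$ on $[-1,1]^p$. Also $\alpha(s,0)=1$ for $s\le t$. By Lemma 6.3, on $\Omega_n$,

$$A_n(t)-A(t,0)=\mathcal M_n(t)+h\int_0^1\sum_il_i(t-hx)\,I(Z_{i1}>hx)\,dx.$$

The integrand is bounded and converges to $(1-x)/2$, whose integral is $1/4$. Take $\zeta_n=\sqrt{nh^p}\,\mathcal M_n(t)$. The last assertion follows because $\zeta_n$ has a continuous limit law and $\max\{h,(nh^p)^{-1/2}\}\ge n^{-1/(p+2)}$. ∎

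## Appendix

We record the three known results used above.

**Lemma A.1** *Let $P_n$ be the empirical measure of $n\ge2$ independent draws from a distribution $P$ on $\mathbb R^d$. Let $\mathcal C$ be the class of intersections of at most $k$ open or closed half-spaces. There is a constant $C=C(d,k)$ such that, with probability at least $1-n^{-2}$,*

$$|P_n(D)-P(D)|\le C\Big\{\Big(\frac{P(D)\log n}n\Big)^{1/2}+\frac{\log n}n\Big\}\qquad\text{for all }D\in\mathcal C.$$

This is the relative deviation inequality of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**Lemma A.2** *Let $M$ be a locally square integrable martingale on $[0,1]$ with $M(0)=0$, jumps bounded by $b$, and $\langle M\rangle(1)\le v$. Then for $x>0$,*

$$P\big(\sup_s|M(s)|\ge x\big)\le2\exp\Big\{-\frac{x^2}{2(v+bx/3)}\Big\}.$$

See Shorack and Wellner (1986, Appendix B).

**Lemma A.3** *Let $M_n$ be locally square integrable martingales on $[0,1]$, starting at 0, whose jumps are bounded by constants tending to 0. Suppose that $\langle M_n\rangle(t)\xrightarrow{P}v(t)$ for each $t$, where $v$ is continuous and deterministic. Then $M_n$ converges weakly in $D[0,1]$ to a continuous centered Gaussian martingale with variance function $v$.*

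This is a case of Rebolledo's theorem; see Andersen et al. (1993, Theorem II.5.1).
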